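# Dynamic Loadability of Phasor Models: Stable Supply of Constant Power Loads up to the Available Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for voltage collapse usually ask whether the power flow equations are solvable. We determine what the data of these equations can certify for balanced, linear, passive AC networks with instantaneous constant power loads. Fix a strictly passive symmetric impedance matrix and nonzero open-circuit voltages at the supply frequency. If the total active demand exceeds the available power, every trajectory of every network with these data collapses in finite time. If it is smaller, then, after an arbitrarily small increase of the loads at fixed power factors, some passive reciprocal network with exactly these data supplies them on a locally exponentially stable periodic orbit. This holds for any number of nonzero loads, whether or not an equilibrium exists. The network depends on the loads and may have high order, but even the elementary RLC circuit can operate stably slightly beyond its static limit. In DC networks with an entrywise nonnegative resistance matrix, by contrast, insolvability always forces collapse.

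## 1 Introduction

A constant power load (CPL) acts directly on the rate of change of the energy stored in a network. Monshizadeh, Machado, Ortega and van der Schaft [1] built on this fact to define power-controlled Hamiltonian (P$_{\rm w}$H) systems. They obtained stability conditions and estimates of the region of attraction for a given equilibrium, and left AC circuits as a topic for further study.

Such an analysis needs an equilibrium, and much work has gone into deciding when one exists. See [2,3,6] for DC networks and [2,4,5] for AC networks. These tests see the network only through its *phasor model*, that is, its impedance matrix $Z$ and open-circuit voltages $E$ at the supply frequency. They are used as loadability limits on the understanding that loads without an equilibrium cannot be supplied. Yet the power balance of a P$_{\rm w}$H system constrains only the *sum* of the active powers. Which loads does a phasor model really exclude?

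Loss of equilibrium is known to cause collapse in several settings. Dobson and Chiang [7] describe the motion after a generic saddle-node bifurcation. Matveev et al. [8] prove collapse from every initial state for a monotone first-order model, which has no inductor dynamics. Avraam et al. [9] treat star-shaped DC networks whose loads adjust their conductances. For the AC model used here, Venkatasubramanian [10] studies Hopf bifurcations of an existing equilibrium and computes the resulting oscillations. Desai et al. [11] show that a periodically varying demand can lower the loadability limit. These works do not determine which constant loads can be supplied in the absence of an equilibrium.

In this paper we show that, for reciprocal AC phasor models with nonzero open-circuit voltages, the exact threshold is the classical available power

$$P_{\rm av}=\tfrac14E^*(\operatorname{Re}Z)^{-1}E .$$

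Above it, all networks with the given phasor model collapse. Below it, a dense open set of loads can be supplied on stable periodic orbits, each load vector by a suitable passive network with that phasor model. Density holds even with the power factors prescribed. Hence line reactance, reactive demand and the distribution of the demand over the buses do not affect the threshold. The construction uses no controller and no active element. Its stability is local, and the voltage modulation it requires may be large.

The mechanism is parametric frequency conversion, familiar from the work of Manley and Rowe [12]: the loads exchange active and reactive power through sidebands. There are two difficulties. A passive network must absorb power at *every* sideband, and the same passive network must stabilize the oscillation. For the first we correct a square wave by a small random trigonometric polynomial, in the spirit of [13]. For the second we reduce stabilization to a connectivity problem, which we solve with two extra resonators acting as a parametric amplifier.

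Section 2 gives the model and Section 3 the main result. The stable orbit is constructed in Section 4. Section 5 treats the elementary AC circuit, Section 6 treats DC networks, and Section 7 concludes.

**Notation.** A bar denotes complex conjugation, $*$ the conjugate transpose, and $j=\sqrt{-1}$. The diagonal matrix with diagonal $a$ is $\langle a\rangle$, the vector of ones is $\mathbf 1$, and $e_1$ is the first unit vector. For a matrix, $M>0$ means positive definite. Vector inequalities are entrywise. We put $\mathbb H=\{z:\operatorname{Re}z>0\}$. The $n$th Fourier coefficient of a $2\pi$-periodic function $f(\theta)$ is $f[n]$.

## 2 Model

In terms of complex space vectors, a balanced three-phase *network* with $m$ CPLs is

$$\dot x=(J-R)\mathcal Mx-Bi+u_ce^{j\omega t},\qquad v=B^\top\mathcal Mx,\qquad v_k\bar i_k=S_k. \tag{1}$$

The matrices $J=-J^\top$, $R>0$, $\mathcal M>0$ and $B$ are real, $B$ has full column rank $m$, and $\omega>0$. The complex powers $S_k$ are constant, and $P_k=\operatorname{Re}S_k$. The system is defined where all $v_k\ne0$. The loads contribute $-\mathbf 1^\top P$ to the derivative of $\mathcal H=\frac12x^*\mathcal Mx$, so (1) is the AC form of the P$_{\rm w}$H systems of [1].

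In the frame rotating with $e^{j\omega t}$, the system is autonomous:

$$\dot x=-A\mathcal Mx-Bi+u_c,\qquad A:=R-J+j\omega\mathcal M^{-1}. \tag{2}$$

Its equilibria correspond to the solutions of the power flow equations

$$v=E-Zi,\quad v_k\bar i_k=S_k,\qquad Z:=B^\top A^{-1}B,\quad E:=B^\top A^{-1}u_c. \tag{3}$$

We call $(Z,E)$ the *phasor model* and define

$$Z_h:=\tfrac12(Z+Z^*)=B^\top A^{-*}RA^{-1}B>0,\qquad P_{\rm av}:=\max_i\operatorname{Re}\,i^*(E-Zi)=\tfrac14E^*Z_h^{-1}E.$$

The network is *reciprocal* if its impedance $B^\top(s\mathcal M^{-1}+R-J)^{-1}B$ is symmetric. In that case $Z_h=\operatorname{Re}Z$, and the impedance can be synthesized from resistors, inductors, capacitors and ideal transformers [14].

A solution *collapses* if its maximal time of existence $T$ is finite. Since $\dot{\mathcal H}$ is bounded above, this means that $\min_k|v_k(t)|\to0$ as $t\to T$. A network *sustains* $S$ if (2) has a nonconstant periodic solution whose nontrivial Floquet multipliers lie in the open unit disc. Along this solution each load receives its full power at every instant.

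## 3 Main Result: Dynamic Loadability

The upper bound follows from a shifted Hamiltonian, as in [1,15]. Here the shift is taken about a state with zero load voltages, so no equilibrium is needed.

**Theorem 1** [Collapse above the available power]
If $\mathbf 1^\top P>P_{\rm av}$, then every solution of (2) collapses.

**Proof.** Put

$$\xi=\mathcal Mx-A^{-1}u_c,\qquad p=\tfrac12A^{-1}BZ_h^{-1}E,\qquad \tilde\xi=\xi+2A^{-*}Rp.$$

Then $B^\top\tilde\xi=v$ and $p^*Rp=P_{\rm av}$. The function $\mathcal S=\frac12\tilde\xi^*\mathcal M^{-1}\tilde\xi\ge0$ satisfies

$$\dot{\mathcal S}=\operatorname{Re}\tilde\xi^*(-A\xi-Bi)=-(\xi+p)^*R(\xi+p)+P_{\rm av}-\mathbf 1^\top P .$$

Hence $T\le\mathcal S(x(0))/(\mathbf 1^\top P-P_{\rm av})$. ∎

The main result is the converse. It is proved in Section 4.

**Theorem 2** [Stable operation below the available power]
Let $\omega>0$, let $Z=Z^\top\in\mathbb C^{m\times m}$ satisfy $\operatorname{Re}Z>0$, and let $E,S\in\mathbb C^m$ have no zero entries. Assume that $\mathbf 1^\top P<P_{\rm av}$. Then there are numbers $\lambda_k>1$, arbitrarily close to $1$, and a reciprocal network with phasor model exactly $(Z,E)$ that sustains the loads $\lambda_kS_k$.

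**Corollary 1** [Exact loadability region]
Let $\omega$, $Z$ and $E$ be as in Theorem 2. The set of load vectors sustained by some network with this phasor model is open, and its closure is the half-space $\{S:\mathbf 1^\top P\le P_{\rm av}\}$.

**Proof.** Exponentially stable periodic orbits persist under small changes of $S$. The rest follows from Theorems 1 and 2. ∎

Thus no test that uses only $(Z,E)$ can certify collapse on an open set of loads below $P_{\rm av}$.

**Remark 1** [Size of the gap]
For one load with unity power factor, (3) is solvable if and only if $P\le|E|^2/\big(2(|Z|+\operatorname{Re}Z)\big)$. The threshold $P_{\rm av}$ is larger by the factor $\frac12(1+|Z|/\operatorname{Re}Z)$. This factor is unbounded, and is about $5.5$ when the reactance is ten times the resistance.

**Remark 2** [Small ripple]
Write a periodic voltage as $v_k=v_k[0](1+w_k)$, and suppose $|w_k|\le\rho<1$. The mean voltages and currents solve (3) with loads $\kappa_kS_k$, where $\kappa_k$ is the mean of $1/(1+w_k)$. Since $|\kappa_k-1|\le\rho^2/(1-\rho)$, operation far beyond the static limit requires a large ripple.

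## 4 Construction and Stability Analysis

Fix the data of Theorem 2. It suffices to obtain factors $\lambda_k$ arbitrarily close to $1$, because we may first replace $S$ by a slightly larger multiple.

### 4.1 A waveform that a passive network can carry

For odd $N$, let $\mathcal N$ be the set of odd integers in $[-N,N]$. Let $\mathcal V$ be the set of $\mathbb C^m$-valued trigonometric polynomials $w$ with frequencies in $\mathcal N$ whose entries avoid $(-\infty,-1]$. This set is open and star-shaped. For $w\in\mathcal V$ and a positive vector $\tau$, define

$$\begin{aligned}
&\kappa_k=\tfrac1{1+w_k}[0],\qquad y_k=\tau_k\overline{S_k\kappa_k},\qquad V=(I+Z\langle y\rangle)^{-1}E,\\
&\lambda_k=\tau_k|V_k|^2,\qquad v_k=V_k(1+w_k),\qquad i_k=\overline{\lambda_kS_k/v_k},
\end{aligned}\tag{4}$$

whenever the inverse exists and all $V_k\ne0$. Then $i[0]=\langle y\rangle V$, and therefore

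$$v[0]=E-Zi[0]. \tag{5}$$

**Lemma 1** [Passive harmonic balance]
There are $N$, $\tau$ and $w$, with $\lambda$ arbitrarily close to $\mathbf 1$, and symmetric matrices $Z_n$ such that

$$\operatorname{Re}Z_n>0,\qquad i[n]\ne0,\qquad v[n]=-Z_ni[n]\qquad(n\in\mathcal N). \tag{6}$$

**Proof.** *Step 1: the mean values.* Choose $i^0$ and $v^0=E-Zi^0$ with $\operatorname{Re}(i^{0*}v^0)>\mathbf 1^\top P$. This is possible on a nonempty open set of currents. Since all $E_k\ne0$, a generic choice also gives

$$\kappa_k^0:=v_k^0\bar i_k^0/S_k\notin\mathbb R,\qquad\det\big(I+Z\langle i^0\rangle\langle v^0\rangle^{-1}\big)\ne0 .$$

Choose $\beta_k$ with $1/(1-\beta_k^2)=\kappa_k^0$, and let $f(w)=w/(1-w^2)$. As $\beta_k^2\notin\mathbb R$, we have $f'(\beta_k)\ne0$. Choose $\gamma_k$ with $S_kf'(\beta_k)\gamma_k^2=1$. Note that

$$g:=\operatorname{Re}\sum_kS_k\beta_kf(\beta_k)=\operatorname{Re}\sum_kS_k(\kappa^0_k-1)>0.$$

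*Step 2: a square wave and a correction.* Let $\sigma=\operatorname{sign}\cos\theta$, so that $|\sigma[n]|=2/(\pi|n|)$ for odd $n$. Its Fourier sum $\chi$ of order $N$ satisfies $|\chi|\le2$ and $\|\chi-\sigma\|_{L^1}=O(N^{-1}\log N)$. With independent uniform random signs $\epsilon_n$, put

$$d=N^{-0.9}\sum_{n\in\mathcal N,\ |n|>N^{0.95}}\epsilon_{|n|}e^{jn\theta}.$$

Then $d^2[0]=O(N^{-0.8})$. For $p\ne0$, the mean of $d^2[p]$ lies in $[0,N^{-1.8}]$, and changing one sign changes $d^2[p]$ by at most $8N^{-1.8}$.

McDiarmid's inequality [16] bounds the probability of a deviation $t$ by $2\exp(-2t^2/(Nc^2))$ when there are at most $N$ variables, each with effect at most $c$. A union bound over $|p|\le2N$ therefore gives signs for which $d^2[p]=O(N^{-1.29})$ for all $p\ne0$. Fix such signs. Summation, Parseval's identity and convolution give, respectively,

$$\sup d^2=O(N^{-0.29}),\qquad\|d\|_{L^4}^4=O(N^{-1.58}),\qquad(\sigma d^2)[n]=d^2[0]\,\sigma[n]+O(N^{-1.2}).$$

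In particular, $\|d\|_{L^3}^3=O(N^{-1.1})$.

*Step 3: the power in each sideband.* Take $w_k=\beta_k\chi+\gamma_kd$ and $\tau_k=|v_k^0|^{-2}$. The segment $[-2,2]\beta_k$ has positive distance from the real rays $|x|\ge1$, so $w\in\mathcal V$ for large $N$. Since $f$ is odd and $\sigma^2=1$,

$$f(w_k)=f(\beta_k)\sigma+f'(\beta_k)\gamma_kd+\tfrac12f''(\beta_k)\gamma_k^2\sigma d^2+O\big(|d|^3+|\chi-\sigma|\big).$$

Hence, uniformly in $n\in\mathcal N$,

$$f(w_k)[n]=\big(f(\beta_k)+o(1)\big)\sigma[n]+f'(\beta_k)\gamma_kd[n]+O(N^{-0.99}). \tag{7}$$

In the identity $1/(1+w_k)=1/(1-w_k^2)-f(w_k)$, the first term has only even harmonics and the second only odd ones. Thus $\kappa_k\to\kappa_k^0$, $V\to v^0$ and $\lambda\to\mathbf 1$ as $N\to\infty$. Since $w$ is even in $\theta$, we also get

$$-\operatorname{Re}\,i[n]^*v[n]=\operatorname{Re}\sum_k\lambda_kS_k\,w_k[n]\,f(w_k)[n].$$

By (7), this equals $(g+o(1))\sigma[n]^2$ for $|n|\le N^{0.95}$. For the other $n\in\mathcal N$ we have $\sigma[n]=o(N^{-0.9})$, and it equals $(m+o(1))N^{-1.8}$. So it is positive on all of $\mathcal N$ for large $N$.

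*Step 4: the matrices.* Write $a=i[n]$ and $b=-v[n]$, so that $\operatorname{Re}a^*b>0$. Suppose $\operatorname{Re}a$ and $\operatorname{Im}a$ are independent. Take $Z_n=rI+jX$ with $r=\operatorname{Re}(a^*b)/|a|^2$. The equation $Xa=-j(b-ra)$ has a real symmetric solution, because $a^*$ times its right side is real.

Otherwise, multiply $a$ and $b$ by a common phase to make $a$ real. Since $a^\top\operatorname{Re}b>0$, some positive definite matrix maps $a$ to $\operatorname{Re}b$. Some real symmetric matrix maps $a$ to $\operatorname{Im}b$. Take these as the real and imaginary parts of $Z_n$. ∎

### 4.2 Nondegeneracy

Let $D(\theta)=\operatorname{diag}(\lambda_kS_k/v_k^2)$ and $\eta_p=D_{11}[p]$. A voltage increment $u$ changes the load current by $-\overline{Du}$ to first order. With $Z_0:=Z$, the linearization of (5), (6) is the real-linear operator

$$(\mathcal Lu)[n]=u[n]-Z_n\big(\overline{Du}\big)[n],\qquad n\in\mathcal N_0:=\mathcal N\cup\{0\},$$

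acting on polynomials with frequencies in $\mathcal N_0$. Invariance under shifts of $\theta$ gives $\mathcal Lv'=0$, where $v'=dv/d\theta$.

**Lemma 2** [Generic properties]
An arbitrarily small change of $\tau$, $w$ and $(Z_n)_{n\in\mathcal N}$ preserves (6) and achieves the following.

- (a) $\ker\mathcal L=\mathbb Rv'$.
- (b) $D[1]$ is invertible, $\eta_0\ne0$, and $\eta_1\eta_{-1}/\eta_0^2\notin\mathbb R$.
- (c) Among the zeros of $v_1$, viewed as a Laurent polynomial in $e^{j\theta}$, exactly one zero $\zeta$ minimizes $\big|\log|\zeta|\big|$, and it is simple.

**Proof.** Parametrize $Z_n$ as the orthogonal projection of a free complex symmetric matrix onto the affine space $\{Z_n=Z_n^\top:Z_ni[n]=-v[n]\}$. The map $Z_n\mapsto Z_ni[n]$ is onto when $i[n]\neq0$. So the entries of $\mathcal L$ are quotients of real-analytic functions on a connected parameter set. Considering minors, we see that (a) holds on a dense open set if it holds at one point. That point need not satisfy $\operatorname{Re}Z_n>0$.

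Take $w=\frac12e_1\cos\theta$ and $\tau=\varepsilon\mathbf 1$. The function $\phi=1/(1+w_1)$ has coefficients $c(-r)^{|n|}$ with $c,r>0$, so all $i[n]\ne0$. Take $Z_{\pm1}=-(v_1[1]/i_1[1])e_1e_1^\top$, and $Z_n=0$ for $|n|\ge3$.

As $\varepsilon\to0$, we have $V\to E$ and $D\to0$, and $\mathcal L$ converges. The kernel of the limit consists of the functions $E_1(a\cos\theta+b\sin\theta)e_1$ with

$$a=c'\,(\phi^2\cos^2\theta)[0]\;\bar a,\qquad b=c'\,(\phi^2\sin^2\theta)[0]\;\bar b,$$

where $c'=-1/(2\phi[1])>0$. The factor in the second equation is $1$, because $v'$ is in the kernel. The factor in the first is larger, because $\phi^2[2]>0$. Hence $a=0$ and $b$ is real. This proves (a) for small $\varepsilon$.

The conditions in (b) depend only on the coefficients of $(1+w_k)^{-2}$, which are holomorphic on $\mathcal V$. Near $w=0$, those of index $0$ and $\pm1$ have leading terms $1$ and $-2w_k[\pm1]$. They do not vanish identically, and the ratio in (b) is not constant. So (b) holds on a dense open set.

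For (c), first make $w_1[\pm N]\ne0$. Scaling $w_1$ has the same effect on the zeros as changing the constant term of $1+w_1$, so we can make all zeros simple. Changes of the constant term and of $w_1[1]$ move any two zeros $\zeta\ne\zeta'$ independently, since $(1,\zeta)$ and $(1,\zeta')$ are independent. All ties can therefore be broken. ∎

### 4.3 A path of nonsingular impedances

Choose a finite set $\mathcal C\subset\mathbb R^m$ of vectors with first entry $1$, containing $e_1$, with two properties. The matrices $cc^\top$ span the symmetric matrices, and each $\operatorname{Re}Z_n$, $n\in\mathcal N_0$, is a combination of them with positive coefficients.

To obtain such a set, start from a spanning set and write $\operatorname{Re}Z_n-\varepsilon\sum cc^\top=F_nF_n^\top$ with no zero in the first row of $F_n$. Then add the normalized columns of all $F_n$. The spanning property lets us make any remaining zero coefficients positive.

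We call $a=(n_a,c_a)\in\mathcal A:=\mathcal N_0\times\mathcal C$ a *resonator*. It will be a one-port tuned to harmonic $n_a$ and coupled to the loads with transformer ratios $c_a$. There is $z^\star\in\mathbb H^{\mathcal A}$ with $Z_n=\sum_{n_a=n}z_a^\star c_ac_a^\top$. Thus

$$Z=\sum_{n_a=0}z_a^\star c_ac_a^\top,\qquad v(\theta)=E-\sum_az_a^\star c_ac_a^\top i[n_a]e^{jn_a\theta}. \tag{8}$$

For any finite list of resonators, define

$$H_{ab}=c_a^\top D[-n_a-n_b]c_b,\qquad\Pi(z,z')=\det\begin{bmatrix}I&-\langle z\rangle\bar H\\-\langle z'\rangle H&I\end{bmatrix},\qquad\Delta(z)=\Pi(z,\bar z).$$

Then $\Delta(z)$ is the real determinant of $u\mapsto u-\langle z\rangle\overline{Hu}$. By the identity $\det(I-XY)=\det(I-YX)$, it is also the determinant of $\mathcal L$ formed with the matrices $\sum_{n_a=n}z_ac_ac_a^\top$. In particular, (8) with nonconstant $v$ implies $\Delta(z^\star)=0$.

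A *stabilizing path* is a continuous path $z(t)$, $0\le t\le1$, with entries in $\mathbb H$, such that:

- $z(t)=z^\star+t\dot z$ for small $t$, where $d\Delta(z^\star)\dot z\ne0$;
- $\Delta(z(t))\ne0$ for $t>0$;
- $\operatorname{Re}(1/z_a(1))>\|H\|$ for all $a$.

The last condition says that dissipation dominates the incremental gain of the loads, as in the stability condition of [1]. The zero set of $\Delta$ may separate $z^\star$ from this region. The next lemma provides a way around it.

**Lemma 3** [Existence of a stabilizing path]
After adding two resonators and changing $v$, $\lambda$ and $z^\star$ arbitrarily little, (8) still holds and there is a stabilizing path.

**Proof.** *Step 1: leaving $z^\star$.* By Lemma 2(a), the orthogonal complement of the range of $\mathcal L$ is spanned by one polynomial $\ell$. Since $\overline{Dv'}=-i'$, the derivative of $\det\mathcal L$ in a direction $(\dot Z_n)$ is a nonzero multiple of

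$$\operatorname{Re}\sum_njn\,\ell[n]^*\dot Z_ni[n].$$

If this vanished in all directions, $\ell$ would be constant. Orthogonality to $\mathcal L(be^{-j\theta})$ would then give $\operatorname{Re}\ell^*Z\overline{D[1]b}=0$ for every $b\in\mathbb C^m$, and so $\ell=0$.

Hence there is $\dot z$ with $d\Delta(z^\star)\dot z>0$. Fix a short segment from $z^\star$ in this direction along which the directional derivative stays positive.

*Step 2: one unconstrained admittance.* Put $h_a=\zeta^{n_a}$. For $\alpha\in\mathbb C$, let $\Theta(z,\alpha)$ be the real determinant of the system

$$u-\langle z\rangle\overline{(Hu+hp)}=0,\qquad\alpha p-\overline{h^\top u}=0 \tag{9}$$

in $(u,p)\in\mathbb C^{\mathcal A}\times\mathbb C$. If $\Delta(z)\ne0$, the first equation gives

$$\overline{h^\top u}=(F_1p+F_2\bar p)/\Delta .$$

By Cramer's rule, $F_1$ and $F_2$ are bordered determinants in which each $z_a$ and each $\bar z_a$ occurs in only one row. So they are polynomials of degree at most one in each of these variables. Taking a Schur complement gives

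$$\Theta=\Delta|\alpha|^2-2\operatorname{Re}(\bar\alpha F_1)+\Theta(z,0),\qquad|F_1|^2-\Delta\,\Theta(z,0)=|F_2|^2 .$$

These identities extend to all $z$ by continuity. Wherever $F_2(z)\ne0$, the set $\{\alpha:\Theta(z,\alpha)>0\}$ is therefore a disc, a half-plane or the exterior of a disc. In each case it is nonempty and connected.

*Step 3: the set $F_2=0$ does not separate.* Iterating the first equation of (9) shows that the lowest-order part of $F_2$ is

$$Q=\sum_{a,b}Q_{ab}\bar z_az_b,\qquad Q_{ab}=Q_{ba}=\bar h_aH_{ab}\bar h_b .$$

Every variable occurs in $Q$, since $H_{ab}=\eta_0$ for $b=(-n_a,e_1)$. For $o=(0,e_1)$, $a=(1,e_1)$ and $b=(-1,e_1)$, Lemma 2(b) gives

$$Q_{oa}Q_{ob}/Q_{oo}^2=\eta_1\eta_{-1}/\eta_0^2\notin\mathbb R.$$

A symmetric Hermitian matrix is real, so $Q$ is not a constant multiple of a real-valued form.

Suppose $F_2=G_1G_2$ with $G_1$ a nonconstant real-valued polynomial. The degree bound implies that $G_1$ and $G_2$ share no variable. Their lowest-order parts multiply to $Q$, so each is homogeneous in $z$ and in $\bar z$ separately. The lowest-order part of $G_1$ is real-valued, so its bidegree is $(0,0)$ or $(1,1)$. In the first case $G_2$ contains every variable, and $G_1$ is constant. In the second, $Q$ is a multiple of a real-valued form. Both are impossible.

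Thus $\operatorname{Re}F_2$ and $\operatorname{Im}F_2$ are coprime. Their common zero set is algebraic of codimension at least two, and its complement in $\mathbb H^{\mathcal A}$ is dense and path-connected.

In this complement, choose $z^0$ near the end of the segment of Step 1 and $z^1$ near $0$, so that $\Delta>0$ at both. Join them by a path $\Gamma(t)$ in the complement. The set $\{(t,\alpha):\Theta(\Gamma(t),\alpha)>0\}$ is open in $[0,1]\times\mathbb C$ and has nonempty connected fibers, so it is path-connected.

Choose $\alpha_0$ such that $\Theta(z^0,\alpha)$ and $\Theta(z^1,\alpha)$ are positive for all real $\alpha\ge\alpha_0$. We obtain a compact path from $(z^0,\alpha_0)$ to $(z^1,\alpha_0)$ on which (9) is nonsingular. The inverse of (9) is uniformly bounded on this path and on the two rays $\alpha\ge\alpha_0$ at its ends.

*Step 4: producing $\alpha$ with passive resonators.* The rational function $D_{11}$ has a double pole at $\zeta$. Let the integer $l$ tend to infinity with the sign of $\log|\zeta|$. Partial fractions and Lemma 2(c) give $\eta_l\sim Kl\zeta^{-l}$ with $K\neq0$, and, for fixed $n$,

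$$\eta_{l-n}=\eta_l(\zeta^n+o(1)),\qquad\eta_{-l-n}=o(\eta_l),\qquad\eta_{\pm2l}=o(\eta_l^2). \tag{10}$$

Add the resonators $+=(-l,e_1)$ and $-=(l,e_1)$. The new entries of $H$ are

$$H_{\pm,b}=\eta_{\pm l-n_b},\qquad H_{\pm,\pm}=\eta_{\pm2l},\qquad H_{+,-}=\eta_0 .$$

Set

$$z_-=1/|\eta_0|,\qquad z_+=1/\big(|\eta_0|+\alpha|\eta_l|^2\big).$$

For large $|l|$, both lie in $\mathbb H$ along the path and the rays of Step 3.

In the enlarged equation $u=\langle z\rangle\overline{Hu}$, put $u_+=p/\eta_l$, and keep the symbol $u$ for the old components. By (10), the equation of resonator $-$ gives

$$u_-=(\bar\eta_0/|\eta_0|)\,\bar u_++o(\eta_l)(|u|+|p|).$$

Insert this into the equation of resonator $+$. The terms $|\eta_0|u_+$ cancel. After division by $\bar\eta_l$, this equation and the old ones become (9), with errors $o(1)(|u|+|p|)$ that do not depend on $\alpha$. For large $|l|$, the enlarged $\Delta$ is therefore nonzero along the path and both rays.

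The rays end at $z_+=0$. For $z_+=0$ and $0\le z_-\le1/|\eta_0|$, we have $u_+=0$ and $u_-=o(1)|u|$. So the system remains nonsingular at $z^0$ and $z^1$ while $z_-$ moves to $0$.

Fix such an $l$. We have joined $(z^0,0,0)$ to $(z^1,0,0)$ without meeting $\Delta=0$. When $z_\pm=0$, the enlarged and the old $\Delta$ agree. We can thus extend the path backward to $(z^\star,0,0)$ along the segment of Step 1, and forward to $(r\mathbf 1,0,0)$ with $0<r<1/(2\|H\|)$.

*Step 5: strict passivity.* It remains to replace the initial values $z_\pm=0$ by a small $\delta>0$. Allow two further coefficients $w_1[\pm l]$ in (4), which preserves (5). By the implicit function theorem, the equations $v_1[\pm l]=-\delta\,i_1[\pm l]$ have a solution with $w_1[\pm l]=O(\delta)$.

Since $i[n]\ne0$ and the matrices $cc^\top$ span, an $O(\delta)$ change of the $z_a^\star$ with $n_a\in\mathcal N$ restores (6). Now (8) holds with $z_\pm^\star=\delta$, so the new $\Delta$ vanishes at the new $z^\star$.

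Translate the path to start at this point. For small $\delta$, all its entries lie in $\mathbb H$. By compactness, the directional derivative stays positive on the initial segment, and $\Delta$ stays nonzero on the rest. The condition at $t=1$ also holds. ∎

### 4.4 From the path to stability

For a rational function $z(s)$, write $\tilde z(s)=\overline{z(\bar s)}$.

**Lemma 4** [Passive loop shaping]
Suppose there is a stabilizing path. Then there are complex matrices $A_a$ and vectors $b_a$, with $A_a+A_a^*<0$, such that the functions $z_a(s)=b_a^*(sI-A_a)^{-1}b_a$ satisfy $z_a(0)=z_a^\star$. Moreover, the only zero of $\Pi(z(s),\tilde z(s))$ in $\operatorname{Re}s\ge0$ is a simple zero at $s=0$.

**Proof.** Take successive points $z^0=z^\star$, $z^1=z^\star+\delta\dot z$, $z^2,\dots,z^K$ on the path, the last being its endpoint. We first choose $\delta$ small, then the remaining steps small, and finally $\mu$ large. Define

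$$\phi_p(s)=\frac s{s+\mu^{2p}},\qquad\psi(s)=z^0+\sum_{p=1}^K(z^p-z^{p-1})\phi_p(s),\qquad\frac1{z_a(s)}=\frac1{\psi_a(s)}+\frac s{\mu^{2K+2}} .$$

In $\operatorname{Re}s\ge0$ we have $|\phi_p|\le\min(1,|s|\mu^{-2p})$ and $|1-\phi_p|\le\mu^{2p}/|s|$. Hence $\psi(s)$ stays close to the path, and $\operatorname{Re}(1/\psi_a)$ has a positive lower bound. We consider three ranges of $|s|$.

If $|s|\le\mu^3$, then $|s|\mu^{-4}\le2|\phi_1|/\mu$. So $z(s)=z^\star+\phi_1\cdot(\delta\dot z+O(1/\mu))$, and the same holds for $\tilde z$ with conjugated constants. It follows that

$$\Pi=\phi_1(s)\big(\delta\,d\Delta(z^\star)\dot z+O(\delta^2)+O(1/\mu)\big).$$

The second factor is bounded away from zero.

If $\mu^{2p-1}\le|s|\le\mu^{2p+1}$ with $2\le p\le K$, then $(z(s),\tilde z(s))$ is within one step, plus $O(1/\mu)$, of $(z^{p-1},\bar z^{p-1})$. Since $|\Delta|$ has a positive lower bound on the path from $z^1$ onward, $\Pi\ne0$.

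If $|s|\ge\mu^{2K+1}$, then $|1/z_a(s)|\ge\operatorname{Re}(1/\psi_a(s))>\|H\|$, and likewise for $\tilde z_a$. Again $\Pi\ne0$.

Finally, $1/\psi_a$ is proper and stable, and its real part is uniformly positive on the imaginary axis. The strict Kalman–Yakubovich–Popov lemma [17], which also holds for complex data, gives a realization with a positive definite quadratic storage whose dissipation is strict in state and input. The term $s/\mu^{2K+2}$ adds a parallel capacitor. Coordinates in which the total storage is half the squared norm give $A_a$ and $b_a$. ∎

**Proof of Theorem 2.** Take the resonators of Lemmas 3 and 4. Choose a positive integer $q$ not divisible by $3$, and put $\Omega=6\omega/q$ and $\nu_a=\omega+n_a\Omega$. For small $\varepsilon>0$, consider

$$\begin{aligned}
\dot\xi_a&=(j\nu_aI+\varepsilon A_a)\xi_a+\varepsilon b_ac_a^\top\iota,&\qquad\iota&=Z^{-1}Ee^{j\omega t}-i,\\
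\dot{\check\xi}_a&=(-j\nu_aI+\varepsilon\bar A_a)\check\xi_a+\varepsilon\bar b_ac_a^\top\iota,&v&=\sum_ac_a(b_a^*\xi_a+b_a^\top\check\xi_a).
\end{aligned}\tag{11}$$

*The network.* In the variables $(\xi+\check\xi)/\sqrt2$ and $(\xi-\check\xi)/(j\sqrt2)$, all system matrices are real. Taking these variables as $\mathcal Mx$, with $\mathcal M=\varepsilon I$, gives the form (1) with $R>0$. The impedance is the symmetric matrix

$$\sum_ac_ac_a^\top\Big[z_a\Big(\frac{s-j\nu_a}\varepsilon\Big)+\tilde z_a\Big(\frac{s+j\nu_a}\varepsilon\Big)\Big].$$

No $\nu_a$ equals $-\omega$, so its value at $s=j\omega$ is $Z+O(\varepsilon)$.

To remove this error, replace $A_a$ by $A_a-y_ab_ab_a^*$ when $n_a=0$. This adds $y_a$ to $1/z_a(s)$. At $\varepsilon=0$ and $y=0$, the derivative of the impedance at $j\omega$ with respect to $y_a$ is $-(z_a^\star)^2c_ac_a^\top$. These matrices span the complex symmetric matrices. The implicit function theorem gives smooth $y_a(\varepsilon)=O(\varepsilon)$ for which the impedance is exactly $Z$. The phasor model is then $(Z,E)$, and $B$ has full rank because $Z$ is invertible.

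*The averaged system.* In the rotating frame, $X=(\xi,\check\xi)$ obeys $\dot X=\Lambda X+\varepsilon F(X,\varepsilon)$. Here $\Lambda$ multiplies $\xi_a$ by $jn_a\Omega$ and $\check\xi_a$ by $-j(n_a+q/3)\Omega$. Thus $e^{\Lambda T}=I$ for $T=6\pi/\Omega$. Define

$$F_0(X)=\frac1T\int_0^Te^{-\Lambda t}F(e^{\Lambda t}X,0)\,dt .$$

Let $X^\star$ have components $\check\xi_a=0$ and $\xi_a=-A_a^{-1}b_ac_a^\top(Z^{-1}E-i)[n_a]$. By (8), the voltage along $e^{\Lambda t}X^\star$ is $v(\Omega t)$, and $F_0(X^\star)=0$. This voltage has no vanishing entry, so $F$ is smooth near that curve.

Measure frequencies in units of $\Omega$. An increment of $\xi$ produces load currents with frequencies in $\mathbb Z$. An increment of $\check\xi$ has frequencies in $\mathbb Z-q/3$, and produces currents $-\overline{Du}$ with frequencies in $\mathbb Z+q/3$. These three classes are disjoint. Hence $dF_0(X^\star)$ is block diagonal, with the Hurwitz blocks $\bar A_a$ on $\check\xi$ and the block

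$$\xi_a\mapsto A_a\xi_a+b_a\overline{\textstyle\sum_{a'}H_{aa'}b_{a'}^*\xi_{a'}}$$

on $\xi$. As a real-linear map, the latter has characteristic polynomial

$$\Pi(z(s),\tilde z(s))\prod_a\det(sI-A_a)\det(sI-\bar A_a).$$

By Lemma 4, $dF_0(X^\star)$ has a simple zero eigenvalue, and all its other eigenvalues have negative real part. Since $F_0$ commutes with $e^{\Lambda t}$, the kernel is spanned by $\Lambda X^\star\ne0$.

*The periodic orbit.* Let $\Sigma$ be a real hyperplane through $X^\star$ transverse to $\Lambda X^\star$. The return map to $\Sigma$ at time close to $T$ is smooth in $(X,\varepsilon)$ and has the form

$$X\mapsto X+\varepsilon T\,\mathrm{pr}_XF_0(X)+O(\varepsilon^2),$$

where $\mathrm{pr}_X$ projects onto the tangent space of $\Sigma$ along $\Lambda X$. The derivative of $\mathrm{pr}_XF_0(X)$ at $X^\star$ is the map induced by $dF_0(X^\star)$ modulo its kernel, so it is Hurwitz.

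For small $\varepsilon>0$, the implicit function theorem gives a fixed point whose multipliers lie in the open unit disc. Its orbit is the required periodic solution. ∎

**Remark 3** [Slow modulation]
Lemmas 1–4 do not depend on $q$. The modulation can therefore be made arbitrarily slow compared with the supply frequency.

## 5 Application to the Single-Port AC Circuit

The networks above may have high order. We now show that the circuit used as the main example in [1], driven by an AC source, can also operate without an equilibrium. Take unit inductance, capacitance and source amplitude, line resistance $r$, shunt conductance $g$, and a load $P>0$. In the rotating frame,

$$\dot i_L=1-v-(r+j\omega)i_L,\qquad\dot v=i_L-(g+j\omega)v-P/\bar v. \tag{12}$$

**Theorem 3** [Operation beyond the static limit]
For each $0<g<2/3$, there is a nonempty open set of positive parameters $(r,\omega,P)$ for which (12) has no equilibrium and has an exponentially orbitally stable periodic solution.

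**Proof.** Both properties persist under small parameter changes, so we may take $r=0$. Put $Y=g+j(\omega-1/\omega)$ and $D=P/v^2$. Equilibria solve $Yv+P/\bar v=1/(j\omega)$. They exist if and only if

$$P\le P_{\rm st}:=\frac1{2\omega^2(|Y|+g)},$$

and $|D|=|Y|$ at the fold $P=P_{\rm st}$. At any state, the Jacobian has characteristic polynomial (compare [10])

$$(s^2+\omega^2+1)(s^2+2gs+1-3\omega^2)-\eta\,(s^2+\omega^2),\qquad\eta:=|D|^2-g^2-4\omega^2 .$$

At the fold, $\eta=(1-3\omega^2)(1+\omega^2)/\omega^2$. For $\omega^2=1/3$, the eigenvalues there are $0$, $\pm j\Omega$ and $-2g$, where $\Omega=2\omega$. The eigenvalues $0$ and $j\Omega$ have $\eta$-derivatives

$$\frac1{8g}\qquad\text{and}\qquad\frac1{4g\Omega^2+2j\Omega^3}, \tag{13}$$

both with positive real part.

Center the coordinates at the fold for each nearby $\omega$. On the attracting center manifold, the fold–Hopf normal form [18, Section 8.5] is

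$$\dot\xi=\mu+a\xi^2+b|z|^2+\cdots,\qquad\dot z=(\nu+j\Omega')z+c\,\xi z+\cdots .$$

Here $\mu$ is proportional to $P-P_{\rm st}$, and $\nu\pm j\Omega'$ are the complex eigenvalues at the fold. The omitted terms are $O(\nu^3)$ when $\xi,z=O(\nu)$ and $\mu=O(\nu^2)$. By (13), $\nu$ is positive and of order $1-3\omega^2$ for $\omega^2$ slightly below $1/3$.

We compute the signs of the coefficients at $\omega^2=1/3$. Write $Y=|Y|e^{-j\varphi}$. The bound on $g$ means that $\pi/3<\varphi<\pi/2$. The voltage component $u$ of the null vector satisfies $Yu=\overline{Du}$, so $u/v\in e^{j\varphi/2}\mathbb R$. It changes $|v|$ to first order. Orient $\xi$ so that $\eta$ increases with it. The derivatives of the two eigenvalues along the null vector are $2a$ and $c$, so (13) gives $a>0$ and $\operatorname{Re}c>0$.

A load increment $\delta P$ and the quadratic term in a voltage increment $u$ produce the extra current $\overline{\delta S/v}$, where $\delta S=\delta P+Du^2$. The terms of $\dot\xi$ are obtained by applying the left null vector to the mean of this current. That functional vanishes exactly on the range of $u\mapsto Yu-\overline{Du}$. It is therefore a nonzero real multiple of $\operatorname{Re}(e^{-j\varphi/2}\delta S)$.

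For the null vector, $Du^2=\bar Y|u|^2$. For the oscillating mode $u=u_+e^{j\Omega t}+u_-e^{-j\Omega t}$, the admittances at the frequencies $3\omega$ and $-\omega$ both equal $\bar Y$. Hence $\bar Yu_\pm=\overline{Du_\mp}$, and the mean of $Du^2$ is $2Y|u_+|^2$.

Up to a common sign, the coefficients of $\delta P$, $\xi^2$ and $|z|^2$ thus have the signs of $\cos(\varphi/2)$, $\cos(\varphi/2)$ and $\cos(3\varphi/2)$. Since $a>0$, we conclude that $b<0$ and that $\mu$ has the sign of $P-P_{\rm st}$.

Choose $\nu>0$ small and $\mu=\nu^2$, so that no equilibrium exists. With $\xi=\nu X$ and $|z|=\nu\rho$,

$$\dot X=\nu(1+aX^2+b\rho^2)+O(\nu^2),\qquad\dot\rho=\nu\rho(1+X\operatorname{Re}c)+O(\nu^2),$$

while $\arg z$ rotates at speed $\Omega+O(\nu)$. The leading vector field vanishes at $X=-1/\operatorname{Re}c$, $\rho^2=(1+aX^2)/|b|$. After division by $\nu$, its Jacobian there has trace $2aX<0$ and determinant $-2b\rho^2\operatorname{Re}c>0$. The return map over one rotation therefore has an exponentially stable fixed point for small $\nu$. ∎

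## 6 Application to DC Networks

Consider now the real P$_{\rm w}$H system

$$\dot x=(J-R)\nabla\mathcal H(x)-Bi+u_c,\qquad v=B^\top\nabla\mathcal H(x)>0,\qquad i_k=P_k/v_k, \tag{14}$$

with $J$, $R$, $B$ as before and all $P_k>0$. The storage elements may be nonlinear. We assume only that $\mathcal H$ is $C^2$, and that $\mathcal H(x)$ and $|\nabla\mathcal H(x)|$ tend to infinity with $|x|$.

Define $Z$ and $E$ by (3), with $A=R-J$. For buses joined by RL lines, with shunt elements to a common ground, $Z$ is a principal submatrix of the inverse of an M-matrix. Its entries are then nonnegative. The next result extends the collapse statement of [8], for consuming loads, to such networks, whose dynamics need not be monotone.

**Theorem 4** [DC insolvability forces collapse]
Suppose $Z$ has nonnegative entries and (3), with $S=P$, has no solution $v>0$. Then every solution of (14) collapses.

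**Proof.** Write $i(v)$ for the load currents, and let

$$\mathcal K=\{y:\ y\ge v+Zi(v)\text{ for some }v>0\}.$$

This set is convex, because $Z$ is nonnegative and each $i_k(v)$ is convex. It is closed, because $Z_{kk}>0$ confines $v$ to a compact subset of the open orthant when $y$ is bounded.

Suppose $E\ge v+Zi(v)$ for some $v>0$. Then the increasing map $v'\mapsto E-Zi(v')$ sends the box $[v,E]$ into itself and has a fixed point, contrary to the assumption. So $E\notin\mathcal K$.

Strict separation gives $\psi\in\mathbb R^m$ and $\delta>0$ with $\psi^\top(v+Zi(v)-E)\ge\delta$ for all $v>0$. Along (14),

$$\frac d{dt}\,\psi^\top B^\top A^{-1}x=\psi^\top(E-v-Zi)\le-\delta .$$

On the other hand, $\dot{\mathcal H}\le-\nabla\mathcal H^\top R\nabla\mathcal H+\nabla\mathcal H^\top u_c$ is negative outside a compact set, so $x(t)$ is bounded. Hence the time of existence is finite, and $\min_kv_k\to0$. ∎

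The difference between DC and AC lies in the number $\kappa_k$ of Remark 2, the mean of $v_k$ times the mean of $1/v_k$. For a positive voltage, Jensen's inequality gives $\kappa_k\ge1$, so ripple acts as additional demand. For a complex voltage, the waveforms of Lemma 1 bring $\kappa_k$ close to any complex number.

## 7 Conclusion and future works

For balanced passive AC networks with instantaneous CPLs, the available power is the exact threshold for collapse that can be inferred from a reciprocal phasor model with nonzero open-circuit voltages. Any stronger certificate needs further information, such as the impedance at other frequencies or a bound on the ripple. For DC networks with a nonnegative resistance matrix, power flow insolvability is already a global certificate of collapse.

Theorem 2 requires an arbitrarily small change of the load magnitudes, and we do not know whether this can be avoided. It also gives no useful bound on the order of the network or on the region of attraction of the orbit. Further open problems are the threshold under a prescribed bound on the order or the ripple, and the effect of current limits in the loads.
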